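\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bigO}{\mathcal{O}}

\title{\textbf{A Short Derivation of Fast Inversion for Quasiseparable Vandermonde-like Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perera, Bonik and Olshevsky showed that a nonsingular $n\times n$ polynomial Vandermonde-like matrix with nonzero nodes, given by a displacement generator of length $\alpha$, can be inverted in $\bigO(\alpha n^2)$ operations when the polynomials are given by a quasiseparable, semiseparable or well-free recurrence. In this paper we give a short, self-contained proof of their theorem. We first obtain the generator of the inverse by the standard fast elimination. We then take the divided difference of the recurrence, which yields the resolvent of the displacement operator explicitly, for the three families at once. Each column of the inverse follows by one application of this resolvent. No associated polynomials, basis transformation matrices or quasiseparable system solvers are needed.
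\end{abstract}

\section{Introduction}
Nodes $x_1,\ldots,x_n$ and polynomials $Q=\{Q_0(x),\ldots,Q_{n-1}(x)\}$ with $\deg Q_k=k$ determine the polynomial Vandermonde matrix
\[
V_Q=\begin{bmatrix} q(x_1)\\ \vdots\\ q(x_n)\end{bmatrix},
\qquad
q(x)=\begin{bmatrix}Q_0(x)&Q_1(x)&\cdots&Q_{n-1}(x)\end{bmatrix}.
\]
For many systems $Q$ with short recurrences, the cost of inverting $V_Q$ drops from $\bigO(n^3)$ to $\bigO(n^2)$. The theory of displacement structure \cite{KKM79,HR84} places $V_Q$ in the larger class of Vandermonde-like matrices, for which the same saving is possible when the displacement rank is bounded. Table \ref{tbl:old} lists some of these results. Our subject is the entry \cite{PBO14}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Polynomials & Inversion of $V_Q$ & Vandermonde-like case\\
\hline
Monomials & Parker \cite{P64}, Traub \cite{T66} & \cite{HR84,GO97}\\
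\hline
Real orthogonal & Calvetti and Reichel \cite{CR93} & \cite{KO97}\\
\hline
Quasiseparable & Bella et al.\ \cite{BEGOT13} & \cite{PBO14}\\
\hline
\end{tabular}
\caption{Some inversion algorithms of quadratic cost.}\label{tbl:old}
\end{table}

\subsection{The displacement equation}
Because $\deg Q_k=k$, there are unique numbers $\tau_k$ and $a_{jk}$ such that
\begin{equation}\label{eq:general}
Q_0(x)=\tau_0,\qquad Q_k(x)=\tau_k\,x\,Q_{k-1}(x)-\sum_{j=0}^{k-1}a_{jk}Q_j(x)\quad(1\le k<n).
\end{equation}
Let $M_Q$ be the unit upper triangular $n\times n$ matrix with $a_{jk}$ in position $(j+1,k+1)$. Let $N_Q$ have $\tau_1,\ldots,\tau_{n-1}$ on its first superdiagonal and zeros elsewhere. Then $W_Q=N_QM_Q^{-1}$ is strictly upper triangular. Relations (\ref{eq:general}) say that $q(x)(M_Q-xN_Q)=\tau_0e_1^T$, where $e_j$ denotes the $j$-th coordinate vector. Therefore
\begin{equation}\label{eq:const}
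q(x)\,(I-xW_Q)\quad\text{does not depend on }x.
\end{equation}
Let $x_1,\ldots,x_n$ be nonzero complex numbers, not necessarily distinct, and put $D_x=\diag(x_1,\ldots,x_n)$. As in \cite{KO97,PBO14}, the \emph{Vandermonde-like matrix} with \emph{generator} $G\in\mathbb C^{n\times\alpha}$, $B\in\mathbb C^{\alpha\times n}$ of length $\alpha\ge1$ is the solution $R$ of
\begin{equation}\label{eq:disp}
D_x^{-1}R-R\,W_Q=GB.
\end{equation}
This solution exists and is unique, as the row formula in (\ref{eq:rowcol}) below shows.

\subsection{Quasiseparable, semiseparable and well-free polynomials}
We consider three kinds of recurrence, each for $1\le k<n$. \emph{Quasiseparable} polynomials are given by
\begin{equation}\label{eq:qs}
\begin{bmatrix}F_k(x)\\ Q_k(x)\end{bmatrix}
=\begin{bmatrix}\alpha_k&\beta_k\\ \gamma_k&\delta_kx+\theta_k\end{bmatrix}
\begin{bmatrix}F_{k-1}(x)\\ Q_{k-1}(x)\end{bmatrix},
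\end{equation}
\emph{semiseparable} polynomials by
\begin{equation}\label{eq:ss}
\begin{bmatrix}F_k(x)\\ Q_k(x)\end{bmatrix}
=\begin{bmatrix}\alpha_k&\beta_k\\ \gamma_k&1\end{bmatrix}
\begin{bmatrix}F_{k-1}(x)\\ (\delta_kx+\theta_k)Q_{k-1}(x)\end{bmatrix},
\end{equation}
and \emph{well-free} polynomials by
\begin{equation}\label{eq:wf}
Q_k(x)=(\alpha_kx-\delta_k)Q_{k-1}(x)-(\beta_kx+\gamma_k)Q_{k-2}(x),\qquad Q_{-1}=0.
\end{equation}
The $F_k$ are auxiliary polynomials, and the initial values $F_0$, $Q_0$ are constants. The only condition on the coefficients is that $\deg Q_k=k$.

\subsection{Earlier inversion methods}
The bound $\bigO(\alpha n^2)$ for these families is Theorem 7.1 of Perera, Bonik and Olshevsky \cite{PBO14}. Their proof, the only one known to us, implements an inversion formula of Kailath and Olshevsky \cite{KO97}. For each family in turn it finds quasiseparable generators of $M_Q-\xi N_Q$, recurrences for the associated polynomials, recurrences for a basis transformation matrix, and a way to evaluate the matrix sums in the formula. This takes seventeen lemmas and corollaries, which draw on classification theorems for recurrences. The proof also uses fast Gaussian elimination and the quasiseparable solver of \cite{EG99}. For general quasiseparable displacement operators, De Sa et al.\ \cite{DGPRR} apply the inverse to a vector in nearly linear time. Their method uses divide and conquer with fast polynomial arithmetic, and its bounds contain logarithmic factors.

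We keep the fast elimination, which comes from \cite{GKO95,KO97}, and borrow three further ideas. Recovering a structured inverse from $R^{-1}G$ and $BR^{-1}$ is classical \cite{HR84}. Carrying these two matrices through a recursion on Schur complements appears in \cite{JM10}. Solving a Sylvester equation with a diagonal coefficient as a family of shifted systems is also standard; see \cite[Section 2.2]{BEG} for the quasiseparable case. Every fact that we use is proved below.

\subsection{Main results}
We reprove the theorem of \cite{PBO14}: if $Q$ is given by (\ref{eq:qs}), (\ref{eq:ss}) or (\ref{eq:wf}) and the matrix $R$ in (\ref{eq:disp}) is nonsingular, then $R^{-1}$ can be computed in $\bigO(\alpha n^2)$ operations. An operation is an exact arithmetic operation or a test for zero.

In Section \ref{sec:elim} we reduce the computation of $R^{-1}G$ and $BR^{-1}$ to products of vectors with the resolvent $(I-\xi W_Q)^{-1}$. In Section \ref{sec:dd} we read this resolvent directly off the recurrence. Linear cost for row vectors was already obtained in \cite{PBO14}, by a separate analysis of $M_Q$ for each family followed by \cite{EG99}. Here a single divided difference replaces both steps, and the entries of $M_Q$ are never needed. In Section \ref{sec:inv} the same resolvent gives the columns of $R^{-1}$. This replaces the formula of \cite{KO97} and all of Sections 4--6 of \cite{PBO14}.

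\section{Fast elimination for the generator of the inverse}\label{sec:elim}
In this section $W$ is any strictly upper triangular $n\times n$ matrix, the nodes are nonzero, and
\begin{equation}\label{eq:dispW}
D_x^{-1}R-RW=GB.
\end{equation}
Taking the $i$-th row and the first column of this equation, and using $We_1=0$, we find
\begin{equation}\label{eq:rowcol}
e_i^TR=x_i\,(e_i^TG)\,B\,(I-x_iW)^{-1},\qquad Re_1=D_x\,G\,(Be_1).
\end{equation}
We wish to solve $RY=G$ and $ZR=B$. Eliminating the first unknown leaves a problem of the same kind.

\begin{lemma}\label{lem:step}
Let (\ref{eq:dispW}) hold with $n\ge2$, and split off first rows and columns as
\[
R=\begin{bmatrix}d&u\\ l&R_{22}\end{bmatrix},\qquad
G=\begin{bmatrix}g\\ G_2\end{bmatrix},\qquad
B=\begin{bmatrix}b&B_2\end{bmatrix},\qquad
W=\begin{bmatrix}0&*\\ 0&W'\end{bmatrix}.
\]
Suppose that $d\ne0$, and put $x'=(x_2,\ldots,x_n)$, $R'=R_{22}-lu/d$ and
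\begin{equation}\label{eq:down}
G'=G_2-lg/d,\qquad B'=B_2-bu/d.
\end{equation}
Then $D_{x'}^{-1}R'-R'W'=G'B'$. If moreover $R'Y'=G'$ and $Z'R'=B'$, then $RY=G$ and $ZR=B$ for
\begin{equation}\label{eq:up}
Y=\begin{bmatrix}(g-uY')/d\\ Y'\end{bmatrix},\qquad
Z=\begin{bmatrix}(b-Z'l)/d&Z'\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\begin{bmatrix}-l/d&I\end{bmatrix}$ and $U=\left[\begin{smallmatrix}-u/d\\ I\end{smallmatrix}\right]$. Then $RU=\left[\begin{smallmatrix}0\\ R'\end{smallmatrix}\right]$ and $LR=\begin{bmatrix}0&R'\end{bmatrix}$, so
\[
G'B'=L\,GB\,U=LD_x^{-1}(RU)-(LR)WU=D_{x'}^{-1}R'-R'W'.
\]
For the second claim, $RY=\left[\begin{smallmatrix}g\\ lg/d+R'Y'\end{smallmatrix}\right]=G$ and $ZR=\begin{bmatrix}b&bu/d+Z'R'\end{bmatrix}=B$.
\end{proof}

\noindent The lemma gives a recursion in which only one row and one column of $R$ are formed.

\begin{algorithm}[H]
\caption{Computation of $Y=R^{-1}G$ and $Z=BR^{-1}$}\label{algo:elim}
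\begin{algorithmic}[1]
\State Get the first column of $R$ from (\ref{eq:rowcol}). If it is zero, report that $R$ is singular and stop.
\State Choose a nonzero entry of this column, in position $i$. Exchange positions $1$ and $i$ in the column, in the list of nodes, and among the rows of $G$.
\State If $R$ has order one, return $Y=G/d$ and $Z=B/d$. Otherwise get the first row from (\ref{eq:rowcol}).
\State Form $G'$, $B'$ by (\ref{eq:down}), and apply the algorithm to $x',W',G',B'$ to obtain $Y'$, $Z'$.
\State Form $Y$, $Z$ by (\ref{eq:up}), and exchange columns $1$ and $i$ of $Z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:elim}
Let $R$ satisfy (\ref{eq:dispW}). Suppose that, for every $\xi$, a row vector can be multiplied by $(I-\xi W)^{-1}$ in at most $C(n)$ operations. Then Algorithm \ref{algo:elim} decides whether $R$ is nonsingular, and if so returns $R^{-1}G$ and $BR^{-1}$, in $\bigO(\alpha n^2)+nC(n)$ operations.
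\end{theorem}

\begin{proof}
By (\ref{eq:rowcol}), step 2 exchanges the same two rows in $R$ as in $G$. This leaves $R^{-1}G$ unchanged and exchanges two columns of $BR^{-1}$, which step 5 undoes. After the exchange, $\det R=d\det R'$ with $d\ne0$. Correctness now follows from Lemma \ref{lem:step} by induction on the order.

Each of the at most $n$ levels of the recursion takes $\bigO(\alpha n)$ operations and at most one product $r(I-\xi\widetilde W)^{-1}$, where $\widetilde W$ is a trailing principal submatrix of $W$. This product costs at most $C(n)$, because triangularity gives
\[
\begin{bmatrix}0&r\end{bmatrix}(I-\xi W)^{-1}=\begin{bmatrix}0&r(I-\xi\widetilde W)^{-1}\end{bmatrix}.\qedhere
\]
\end{proof}

\section{Divided difference matrices}\label{sec:dd}
In this section we show that $C(n)=\bigO(n)$ for $W=W_Q$. Put $v_k=\left[\begin{smallmatrix}F_k\\ Q_k\end{smallmatrix}\right]$, where in the well-free case we define $F_0=0$ and $F_k=-(\beta_{k+1}x+\gamma_{k+1})Q_{k-1}$, with $\beta_n=\gamma_n=0$. Recurrences (\ref{eq:qs}), (\ref{eq:ss}) and (\ref{eq:wf}) then read $v_k=T_k(x)v_{k-1}$, where $T_k(x)$ is, respectively,
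\[
\begin{bmatrix}\alpha_k&\beta_k\\ \gamma_k&\delta_kx+\theta_k\end{bmatrix},\qquad
\begin{bmatrix}\alpha_k&\beta_k(\delta_kx+\theta_k)\\ \gamma_k&\delta_kx+\theta_k\end{bmatrix},\qquad
\begin{bmatrix}0&-(\beta_{k+1}x+\gamma_{k+1})\\ 1&\alpha_kx-\delta_k\end{bmatrix}.
\]
In all three, $x$ occurs only in the last column. Let $c_k$ be the coefficient of $x$ in that column and let $e=\left[\begin{smallmatrix}0\\ 1\end{smallmatrix}\right]$. All that we use about the recurrences is
\begin{equation}\label{eq:common}
v_k(x)=T_k(x)v_{k-1}(x),\qquad T_k(x)=T_k(0)+x\,c_ke^T,\qquad Q_k=e^Tv_k,\qquad v_0\text{ constant}.
\end{equation}

\begin{lemma}\label{lem:res}
Let $Q$, with $\deg Q_k=k$, be given by (\ref{eq:common}). For every $\xi\in\mathbb C$, a row vector or a column vector can be multiplied by $(I-\xi W_Q)^{-1}$ in $\bigO(n)$ operations.
\end{lemma}

\begin{proof}
We have $(I-\xi W_Q)^{-1}=I+\xi K$ with $K=W_Q(I-\xi W_Q)^{-1}$, so it is enough to multiply by $K$. By (\ref{eq:const}), $q(\xi)(I-\xi W_Q)=q(x)(I-xW_Q)$. Hence $(q(x)-q(\xi))(I-\xi W_Q)=(x-\xi)\,q(x)W_Q$, that is,
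\begin{equation}\label{eq:K}
\frac{q(x)-q(\xi)}{x-\xi}=q(x)\,K.
\end{equation}
Thus $K$ is the matrix of the divided difference at $\xi$ in the basis $Q$. The divided difference of (\ref{eq:common}) is
\[
\frac{v_k(x)-v_k(\xi)}{x-\xi}=T_k(\xi)\,\frac{v_{k-1}(x)-v_{k-1}(\xi)}{x-\xi}+c_k\,Q_{k-1}(x).
\]
Iterate this down to $v_0(x)-v_0(\xi)=0$, multiply by $e^T$, and compare the coefficient of $Q_{j-1}$ with (\ref{eq:K}). The result is
\[
K_{j,k+1}=e^T\,T_k(\xi)\cdots T_{j+1}(\xi)\,c_j\qquad(1\le j\le k<n),
\]
where an empty product is $I$, and all other entries of $K$ vanish. For a row $r$ and a column $s$ we therefore have $(rK)_1=(Ks)_n=0$, and nested multiplication gives the remaining entries:
\begin{align*}
(rK)_{k+1}&=e^Tf_k, & f_0&=0, & f_k&=T_k(\xi)f_{k-1}+r_kc_k,\\
(Ks)_j&=h_jc_j, & h_{n-1}&=s_ne^T, & h_j&=h_{j+1}T_{j+1}(\xi)+s_{j+1}e^T.
\end{align*}
Each recursion has fewer than $n$ steps of constant cost.
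\end{proof}

\begin{remark}
The two recursions are the usual way to multiply by a triangular quasiseparable matrix, and the one for $h_j$ is Clenshaw's scheme \cite{C55} for (\ref{eq:common}). Expanding a divided difference in the given basis is also the idea behind the associated polynomials of \cite{T66}.
\end{remark}

\section{Inversion algorithm}\label{sec:inv}
The input of Algorithm \ref{algo:inv} consists of the recurrence coefficients, the nodes and the generator $G,B$.

\begin{algorithm}[H]
\caption{Inversion of $R$, one column at a time}\label{algo:inv}
\begin{algorithmic}[1]
\State Compute $Y=R^{-1}G$ and $Z=BR^{-1}$ by Algorithm \ref{algo:elim} with $W=W_Q$.
\State For $j=1,\ldots,n$, output the column $x_j(I-x_jW_Q)^{-1}\,Y(Ze_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $Q$, with $\deg Q_k=k$, be given by (\ref{eq:qs}), (\ref{eq:ss}) or (\ref{eq:wf}). For any nonzero nodes $x_1,\ldots,x_n$ and any $G\in\mathbb C^{n\times\alpha}$, $B\in\mathbb C^{\alpha\times n}$, let $R$ be the solution of (\ref{eq:disp}). In $\bigO(\alpha n^2)$ operations one can decide whether $R$ is nonsingular and, if it is, compute all entries of $R^{-1}$.
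\end{theorem}

\begin{proof}
By Theorem \ref{thm:elim} and Lemma \ref{lem:res}, step 1 of Algorithm \ref{algo:inv} costs $\bigO(\alpha n^2)$ and detects a singular $R$. If $R$ is nonsingular, multiplying (\ref{eq:disp}) by $R^{-1}$ on both sides gives
\[
R^{-1}D_x^{-1}-W_QR^{-1}=YZ.
\]
The $j$-th column of this identity is $(x_j^{-1}I-W_Q)\,R^{-1}e_j=Y(Ze_j)$, so step 2 outputs $R^{-1}e_j$. For each of the $n$ columns, forming $Y(Ze_j)$ costs $\bigO(\alpha n)$, and applying the resolvent costs $\bigO(n)$ by Lemma \ref{lem:res}.
\end{proof}

\begin{remark}{\bf (Higher order recurrences)}
The size of $T_k$ matters only in the last line of the proof of Lemma \ref{lem:res}. Suppose that $Q$, with $\deg Q_k=k$, is given by (\ref{eq:common}) with $m\times m$ matrices $T_k$ and $e=e_m$. Each step of the two recursions then costs $\bigO(m^2)$, and Theorem \ref{thm:main} holds with the bound $\bigO((\alpha+m^2)n^2)$.
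\end{remark}

\section{Conclusion}
The quasiseparable, semiseparable and well-free recurrences can all be written so that, at step $k$, the variable $x$ multiplies only $Q_{k-1}$. Their divided differences therefore expand directly in the basis $Q$, which gives $(I-\xi W_Q)^{-1}$ in a form that is applied to a vector in linear time. A nonsingular Vandermonde-like matrix with nonzero nodes is then inverted with at most $2n$ such applications and $\bigO(\alpha n^2)$ further operations.

\end{document}
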